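# When Does Sharpness-Aware Minimization with Fisher Mask Converge? An Exact Threshold at Fixed Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher-masked sharpness-aware minimization (FSAM) perturbs only the parameters with the largest empirical Fisher information and then takes an AMSGrad step. Its known convergence bounds do not depend on the mask. However, they vanish only when the perturbation radius does, whereas training keeps the radius fixed. In this paper, we determine when full-batch FSAM converges at a fixed radius on smooth strongly convex losses. Let $\kappa$ be the condition number, and let $\chi$ be the ratio of the gradient bound to the AMSGrad floor. With the mask held fixed, FSAM converges on the whole class **if and only if** $\chi(\kappa-1)^2\le4\kappa$, at every sparse ratio. Below this threshold, the last iterate attains the rate $\tilde O(1/T^2)$. Above it, FSAM can be trapped near a limit cycle for all small learning rates. We also find the order of the mask update interval needed for convergence: it is the inverse of the learning rate.

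## 1 Introduction

Sharpness-aware minimization (SAM; Foret et al., 2021) updates a model with the gradient taken after an ascent step of radius $\rho$. For fine-tuning language models, Zhong et al. (2022) proposed FSAM, which restricts the ascent step to a periodically updated Fisher mask and uses an adaptive base optimizer. They proved a convergence bound in which the mask does not appear.

That bound treats the perturbation as an error of size $\rho$, so it contains a term $20GL^2\rho^2/\delta$ that no learning rate removes. Dense SAM with gradient steps has no such term on strongly convex losses (Si and Yun, 2023). This leads us to ask *whether the Fisher mask is still harmless when the radius stays fixed, and how the answer depends on the optimizer and the update interval.*

The usual proof fails because a masked step can increase the loss. We replace the loss by

$$W=\tfrac13\|\nabla f\|^3+\tfrac{(L+\mu)\rho}{4}\|m\odot\nabla f\|^2 .$$

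This function turns out to be exact: just beyond the range in which it proves convergence, there are limit cycles.

Our contributions are as follows. (1) We prove that $\chi(\kappa-1)^2\le4\kappa$ is the convergence region for a fixed mask. In particular, for every $\kappa>1$, a constant Fisher mask can make AMSGrad cycle from its standard initialization. (2) Inside this region, we show that update intervals of at least a large constant over the learning rate preserve convergence, while intervals below a small constant over the learning rate can destroy it.

## 2 Related Work

**Sparse and preconditioned SAM.** Mi et al. (2022) introduced Fisher and dynamic masks for SAM, and Mueller et al. (2023) used a fixed mask consisting of the normalization layers. The convergence rates of Mi et al. (2022), Zhong et al. (2022) and Zhang et al. (2025) are independent of the mask. All of them take $\rho\to0$.

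**SAM at a fixed radius.** For dense SAM on smooth strongly convex losses, Si and Yun (2023) proved a best-iterate rate $\tilde O(1/T^2)$ and a matching lower bound for constant steps. Related guarantees are due to Dai et al. (2023) and Khanh et al. (2024). Si and Yun also showed that nonconvexity or gradient noise already causes an error floor, so the deterministic strongly convex setting isolates the effect of the mask. Two-cycles and floors on quadratics appear in Bartlett et al. (2023), Adly and Le (2026), and Oikonomou and Loizou (2026). Those cycles shrink with the learning rate.

**Tools.** Adding turning angles to test the positivity of a matrix product goes back to Gustafson (1968). The constant $3+2\sqrt2$ arises from Strang's (1962) criterion for a product of two positive matrices. Our treatment of rare mask updates is the dwell-time argument of Morse (1996). Our example with frequent updates uses the logarithmic growth of the triangularly truncated Hilbert matrix, an effect known from Gauss–Seidel iteration (Oswald, 1994). Lessard et al. (2016) used an attracting cycle to show non-convergence of the heavy-ball method.

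Our results differ from earlier work on sparse SAM in two respects: 1) *the radius is fixed and arbitrary*; 2) *the condition is necessary as well as sufficient*.

## 3 Methodology

### 3.1 Sharpness-Aware Minimization with Fisher Mask

Let $f=\frac1n\sum_{k=1}^n f_k$ be the training loss on $\mathbb R^d$. The empirical Fisher is $\hat F_j=\frac1n\sum_k(\partial_jf_k)^2$. For a rational sparse ratio $s\in(0,1)$, the Fisher mask selects the $(1-s)d$ largest entries of $\hat F$. It is recomputed at steps $0,T_m,2T_m,\dots$, and $T_m=\infty$ means a fixed mask. Let $M_t$ be the corresponding coordinate projection. Full-batch FSAM is

$$
\begin{aligned}
&g_t=\nabla f(w_t),\qquad \epsilon_t=\rho M_tg_t/\|g_t\|,\qquad y_t=\nabla f(w_t+\epsilon_t),\\
&v_t=\beta_2v_{t-1}+(1-\beta_2)y_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),\qquad w_{t+1}=w_t-\gamma y_t/\sqrt{\hat v_t}.
\end{aligned}
$$

The second line is coordinatewise. We fix $\beta_2\in[0,1)$, start from $v_{-1}=0$ and $\hat v_{-1}=\delta^2$, and set $\epsilon_t=0$ if $g_t=0$.

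### 3.2 Setting of the Analysis

**Assumption 1.** (Conditioning.) The loss $f$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

**Assumption 2.** (Bounded gradient.) Along the run, $\|y_t\|_\infty\le G$, where $G\ge\delta$. We write $\chi=G/\delta$.

The update is then $w_{t+1}=w_t-(\gamma/\delta)D_ty_t$, where $D_t=\operatorname{diag}(\delta/\sqrt{\hat v_t})$ satisfies $\chi^{-1}I\preceq D_t\preceq I$. The case $\chi=1$ is FSAM with plain gradient steps. Define a dimensionless learning rate and two angles in $[0,\pi/2)$ by

$$\eta=\frac{\gamma(L+\mu)}{2\delta},\qquad \sin\theta=\frac{\kappa-1}{\kappa+1},\qquad \sin\psi=\frac{\chi-1}{\chi+1}.$$

Since $\tan^2\theta=(\kappa-1)^2/(4\kappa)$,

$$\chi(\kappa-1)^2<4\kappa\iff\cos2\theta>\sin\psi\iff2\theta+\psi<\pi/2 .$$

We say that FSAM *converges* on $f$ if, for every $\nu>0$, all runs with sufficiently small $\gamma$ that satisfy Assumption 2 have $\limsup_t\|g_t\|\le\nu$.

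## 4 Main Results

All proofs are in the Appendix.

**Below the threshold, the fixed radius causes no error floor.**

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\chi(\kappa-1)^2<4\kappa$, and put*

$$\alpha=\cos(2\theta+\psi)(1-\sin\theta)^2/\chi,\qquad C_0=528/\alpha^2 .$$

*If $\eta\le1/C_0$ and $\eta T_m\ge C_0$, then for every $\rho>0$ and every rule for choosing the masks,*

$$\|\nabla f(w_t)\|\le C_0e^{-\alpha\eta t/6}\|\nabla f(w_0)\|+C_0^3L\rho\,\eta\qquad(t\ge0).$$

For large $T$, the choice $\eta=6\log T/(\alpha T)$ gives $f(w_T)-f^*=O(\log^2T/T^2)$. This matches the rate of Si and Yun for dense SAM up to logarithms. The constants $\alpha$ and $C_0$ depend on neither the dimension nor the sparse ratio.

**Above the threshold, a constant Fisher mask can trap FSAM.**

**Theorem 2.** *Let $\chi\ge1$ and $\chi(\kappa-1)^2>4\kappa$, and fix $s,\rho,\delta$. There are a training set of two $C^\infty$ losses, each satisfying Assumption 1, and a nonempty open set of initial points with the following property. For all sufficiently small $\gamma$ and all $T_m$, the run satisfies Assumption 2, its Fisher mask never changes, and*

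$$\inf_t\|\nabla f(w_t)\|\ge cL\rho,\qquad c=c(\kappa,\chi,s)>0 .$$

**Corollary 1.** *At every sparse ratio and radius, FSAM with a fixed mask converges on all losses of condition number $\kappa$ if and only if*

$$\chi(\kappa-1)^2\le4\kappa,\qquad\text{equivalently}\qquad\kappa\le\frac{(1+\sqrt{1+\chi})^2}{\chi}.$$

| $\chi=G/\delta$ | 1 | 3 | 8 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Critical $\kappa$ | $3+2\sqrt2$ | 3 | 2 | $\approx1.22$ | $\to1$ |

## 5 Analysis and Discussion

### 5.1 Parameter Analysis

The sparse ratio does not affect the threshold, but the update interval does. Zhong et al. observed slightly worse scores with very short intervals and suggested instability as the cause. In the worst case, such instability occurs for every $\kappa>1$.

**Theorem 3.** *Fix $\kappa>1$ and $s,\rho,\delta$. There are a finite training set of $C^\infty$ losses, each satisfying Assumption 1, a nonempty open set of initial points, and $c=c(\kappa,s)>0$ with the following property. Whenever $\eta T_m\le c$, the run satisfies Assumption 2 with $\chi=1$, and $\inf_t\|\nabla f(w_t)\|\ge cL\rho$.*

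Thus the order $T_m=\Omega(1/\eta)$ in Theorem 1 cannot be improved.

### 5.2 Other Base Optimizers

The proof of Theorem 1 uses only that $D_t$ is symmetric and $\chi^{-1}I\preceq D_t\preceq I$. It therefore covers RMSProp with a floor and non-diagonal preconditioners, however quickly they change.

### 5.3 Is the Mask Responsible for the Cycles?

**Proposition 1.** *Under Assumptions 1 and 2, $\limsup_T\frac1T\sum_{t<T}\|g_t\|^2=O(\gamma)$ in each of these cases:*

*(a) there is no mask ($M_t=I$) and $\theta+\psi<\pi/2$;*

*(b) $f$ is quadratic, with arbitrary $\kappa$, $\chi$ and masks.*

When $\theta+\psi<\pi/2<2\theta+\psi$, for example at $\kappa=4$ and $\chi=3$, dense SAM has no error floor and FSAM can have one. Part (b) shows that a quadratic model of the loss cannot detect this failure.

## 6 Conclusion

At a fixed radius, the Fisher mask affects convergence. For a fixed mask, the exact condition is $\chi(\kappa-1)^2\le4\kappa$, so greater adaptivity lowers the admissible condition number. Below the threshold, the mask may be updated at intervals of order $1/\eta$, and in general no faster.

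## Limitations

The results are worst-case statements for full batches without momentum, and they do not show that cycles occur in language models. We have not optimized the constants, and the floor $c$ is small. The examples use dimensions that depend on the parameters. In Theorem 3 the dimension is exponential in $(\kappa-1)^{-2}$ as $\kappa\to1$. We do not determine the thresholds in a prescribed dimension.

## A Appendix

For $A,B>0$, replace each $f_k(w)$ by $ABf_k(w/B)$ and $(\rho,\gamma,\delta,G)$ by $(B\rho,B\gamma,A\delta,AG)$. This multiplies the iterates by $B$ and preserves the masks, $\kappa$, $\chi$, $\eta$ and $\|g_t\|/(L\rho)$. We may therefore assume $L+\mu=2$ in A.1, and choose $\rho$ and $\delta$ freely in A.2 and A.3. A superscript $+$ denotes the next step.

### A.1 Proofs of Convergence

With $L+\mu=2$, Assumption 1 gives the standard estimate

$$\|\nabla f(w+x)-\nabla f(w)-x\|\le\sin\theta\,\|x\|.\tag{1}$$

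**Lemma 1.** *Let $2\theta+\psi<\pi/2$. Put $z=g+\epsilon$ and write $g^+=g-\eta\Delta$. Then*

$$\|z\|^2\ge\|g\|^2+\|\epsilon\|^2,\qquad\langle z,\Delta\rangle\ge\alpha\|z\|^2,\qquad\|\Delta\|\le4\|z\|.$$

*Proof.* The first claim follows from $\langle g,\epsilon\rangle\ge0$. By (1),

$$\|y-z\|\le\sin\theta\,\|\epsilon\|\le\sin\theta\,\|z\|,\qquad\|\Delta-Dy\|\le\sin\theta\,\|Dy\| .$$

So the angles $\angle(z,y)$ and $\angle(Dy,\Delta)$ are at most $\theta$. Expanding $\langle(I-D)y,(D-\chi^{-1}I)y\rangle\ge0$ gives the Kantorovich inequality

$$(1+\chi^{-1})\langle y,Dy\rangle\ge\|Dy\|^2+\chi^{-1}\|y\|^2\ge2\chi^{-1/2}\|y\|\|Dy\|,$$

which says that $\angle(y,Dy)\le\psi$. Hence $\angle(z,\Delta)\le2\theta+\psi$. The same estimates give $(1-\sin\theta)^2\|z\|/\chi\le\|\Delta\|\le4\|z\|$. ∎

For a fixed projection $M$, put $u=\|Mg\|$ and define

$$W=\tfrac13\|g\|^3+\tfrac\rho2u^2,\qquad V=\tfrac8\alpha\big(\|g\|+\tfrac{32}\alpha u\big),\qquad U=\min(W^{1/3},V).$$

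Then $\|g\|\le2U\le C_0\|g\|$. The purpose of $V$ is to make this comparison independent of $\rho$.

**Lemma 2.** *Suppose that the conclusions of Lemma 1 hold, $\eta\le\alpha/64$, and $\|g\|\ge64\eta\rho/\alpha$. Then $W^+\le e^{-\alpha\eta}W$ and $U^+\le e^{-\alpha\eta/3}U$.*

*Proof.* As a function of $g$, $W$ has gradient $\|g\|z$. Since $\eta\|\Delta\|\le4\eta(\|g\|+\rho)\le\|g\|/8$, its Hessian has norm at most $3\|g\|+\rho$ between $g$ and $g^+$. Therefore

$$W^+\le W-\alpha\eta\|g\|\|z\|^2+8\eta^2(3\|g\|+\rho)\|z\|^2\le W-\tfrac{\alpha\eta}2\|g\|\|z\|^2 .$$

The first claim follows from $\|g\|\|z\|^2\ge\|g\|^3+2\rho u^2\ge3W$.

If $\|\epsilon\|<8\|g\|/\alpha$, then $\rho u^2=\|\epsilon\|\|g\|u\le8\|g\|^3/\alpha$. So $W\le V^3$, and the second claim follows from the first.

Otherwise, $\langle\epsilon,\Delta\rangle\ge\alpha\|z\|^2-4\|g\|\|z\|\ge\frac\alpha2\|z\|^2$. We also have $Mg/u=\epsilon/\|\epsilon\|$ and $\eta\|z\|/u\le2\eta\rho/\|g\|\le\alpha/32$. Thus

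$$u^+\le u-\eta\langle Mg/u,\Delta\rangle+\frac{\eta^2\|\Delta\|^2}{2u}\le u-\tfrac{\alpha\eta}4\|z\|.$$

Since $\|g^+\|\le\|g\|+4\eta\|z\|$, the quantity $\|g\|+32u/\alpha$ falls by at least $4\eta\|z\|\ge32\eta\|g\|/\alpha$. Hence $V^+\le(1-\eta/2)V$, and both terms in the minimum contract. ∎

**Proof of Theorem 1.** If $\|g\|<64\eta\rho/\alpha$, then $\|g^+\|\le\|g\|+4\eta(\|g\|+\rho)\le C_0\eta\rho$. Together with Lemma 2, this shows that while the mask is fixed,

$$U^+\le\max\{e^{-\alpha\eta/3}U,\ C_0^2\eta\rho/2\}.$$

So for an update time $t$ and $0\le j\le T_m$,

$$\|g_{t+j}\|\le\max\{C_0e^{-\alpha\eta j/3}\|g_t\|,\ C_0^2\eta\rho\}.\tag{2}$$

We have $\eta T_m\ge C_0\ge(6/\alpha)\log C_0$. By induction, $\|g_t\|\le\max\{e^{-\alpha\eta t/6}\|g_0\|,C_0^2\eta\rho\}$ at every update time. Applying (2) once more proves the theorem. ∎

**Proof of Corollary 1.** Theorems 1 and 2 leave only the case $2\theta+\psi=\pi/2$, in which $\theta>0$. Fix $\nu>0$. If $\|g\|\ge\nu$, then $\|\epsilon\|/\|z\|\le\rho/\sqrt{\rho^2+\nu^2}<1$. So $\angle(z,y)$ is uniformly smaller than $\theta$, and Lemma 1 holds with some $\alpha_\nu>0$ in place of $\alpha$.

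For small $\eta$, Lemma 2 then contracts $W$ whenever $\|g\|\ge\nu$, while $\|g\|<\nu$ implies $\|g^+\|\le2\nu$. Hence $\limsup W\le\frac83\nu^3+2\rho\nu^2$, which tends to zero with $\nu$. ∎

**Proof of Proposition 1.** (a) Here $z$ is parallel to $g$, so the proof of Lemma 1 gives $\langle g,Dy\rangle\ge c\|g\|^2$ with $c=\cos(\theta+\psi)(1-\sin\theta)/\chi$. Now sum the inequality $f^+\le f-c\eta\|g\|^2+L\eta^2dG^2/2$.

(b) Put $x=w-w^*$. The Hessian is constant and symmetric, so $\langle x,y\rangle=\langle g,x+\epsilon\rangle\ge\mu\|x\|^2$. Strong convexity gives $\|x\|\le R:=\rho+\sqrt dG/\mu$. With $P_t=\operatorname{diag}\sqrt{\hat v_t}$,

$$2\gamma\mu\|x_t\|^2\le\langle x_t,P_tx_t\rangle-\langle x_{t+1},P_tx_{t+1}\rangle+\gamma^2dG^2/\delta .$$

The matrices $P_t$ are nondecreasing and have trace at most $dG$, so the differences sum to at most $R^2dG$. Finally, $\|g_t\|\le L\|x_t\|$. ∎

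### A.2 Proof of Non-Convergence with a Constant Mask

**Lemma 3.** *Let $H_0,H_1$ be symmetric with spectra in $(\mu,L)$, and let $R>0$. There is a smooth $Q$ that equals $\frac12\langle w,H_0w\rangle$ for $\|w\|\le R$ and $\frac12\langle w,H_1w\rangle$ outside some ball, and whose Hessians have spectra in a fixed compact subinterval of $(\mu,L)$.*

*Proof.* Let $\Phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$Q(w)=\tfrac12\langle w,H_0w\rangle+\tfrac12\Phi\big(\nu\log(\|w\|/R)\big)\langle w,(H_1-H_0)w\rangle .$$

The first two derivatives of the factor involving $\Phi$ are $O(\nu/\|w\|)$ and $O(\nu/\|w\|^2)$. So $\nabla^2Q$ is within $O(\nu)$ of a convex combination of $H_0$ and $H_1$. Take $\nu$ small. ∎

We will reduce FSAM to the following system on $\mathbb C^2$, where $h$ is a real function:

$$\sigma'=Y:=\frac{\zeta-h(|\sigma|)\sigma}{|\sigma|},\qquad\zeta'=-\sigma.\tag{3}$$

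It commutes with rotations. Writing $\sigma=re^{i\vartheta}$ and $\zeta=(p+iq)e^{i\vartheta}$ gives

$$r'=\frac pr-h(r),\qquad p'=\frac{q^2}{r^2}-r,\qquad q'=-\frac{pq}{r^2},\qquad\vartheta'=\frac q{r^2}.\tag{4}$$

Part (i) of the next lemma provides the cycle. Part (ii) will fix the AMSGrad accumulator at the start of the run.

**Lemma 4.** *For some smooth $h$, system (3) has a solution on $t\ge0$ such that:*

*(i) $\frac12<r<2$ and $q>\frac12$ throughout, and $(r,p,q)$ tends to $(1,0,1)$, which is a hyperbolic sink;*

*(ii) $Y(0)=\Gamma(1+i)$ with $\Gamma>2$, both real components of $Y'(0)$ are negative, and $Y(t)\in(-\Gamma,\Gamma)^2$ for all $t>0$.*

*Proof.* Start with $h(r)=r-1$. At $(1,0,1)$, the first three equations of (4) have Jacobian

$$\begin{pmatrix}-1&1&0\\-3&0&2\\0&-1&0\end{pmatrix}.$$

Its characteristic polynomial $\lambda^3+\lambda^2+5\lambda+2$ is stable by the Routh–Hurwitz criterion.

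Take a solution that starts with $r>1$, converges to the sink, and keeps $|r-1|$, $|q-1|$ and $|Ye^{-i\vartheta}-i|$ below $0.1$. By Sard's theorem, $r(t)$ has a regular value $r_1\in(1,r(0))$. Let $P$ be the state at the last time when $r=r_1$. Then $r'<0$ at $P$, and $r<r_1$ afterwards.

Now add $3k((r-r_1)/\nu)$ to $h$, where $k$ is smooth and convex, vanishes on $(-\infty,0]$, and has $k(1)=1$. The forward orbit of $P$ is unchanged. Backward from $P$, the radius increases at a rate at least $c>0$, independent of small $\nu$. It reaches $r_1+\nu$ within time $O(\nu)$, during which $r,p,q,\vartheta$ have uniformly bounded derivatives. Take that state as time zero. This proves (i).

Until the solution reaches $P$, put $\lambda(t)=1-k((r(t)-r_1)/\nu)$. By convexity, $ct/\nu\le\lambda(t)\le1$. Hence

$$Y(t)=Y(0)+3\lambda(t)e^{i\vartheta(0)}+O(t)=(1-\lambda(t))Y(0)+\lambda(t)Z(t),$$

where $Z(t)=Y(0)+3e^{i\vartheta(0)}+O(\nu)$. The number $Y(0)e^{-i\vartheta(0)}$ is within $0.1+O(\nu)$ of $i-3$. For small $\nu$, we therefore have $|Y(0)|>3$ and $|Z(t)|<1.2$.

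Rotate the solution so that $Y(0)=\Gamma(1+i)$ with $\Gamma>2$. The displayed convex combination lies in the open square for $t>0$, and $\lambda(t)\ge ct/\nu$ gives the sign of $Y'(0)$. After $P$, we have $|Y|<1.1$. ∎

**Proof of Theorem 2.** If $\chi=1$, put $\chi'=1$. Otherwise choose $\chi'\in(1,\chi)$ with $\chi'(\kappa-1)^2>4\kappa$. Put $\tau=\chi'^{-1/2}$ and $b=1+\tau^2$.

*Step 1: the loss.* On $\mathbb C^2$ with its real inner product, let

$$H_\pm=\begin{pmatrix}1&\pm\tau\\\pm\tau&1+2\tau^2\end{pmatrix}.$$

Both matrices have trace $2b$ and determinant $b$. Their condition number $\kappa_0$ therefore satisfies $(\kappa_0-1)^2/(4\kappa_0)=\tau^2$, so $\kappa_0<\kappa$. Choose an interval $(\mu,L)$ with $L/\mu=\kappa$ that contains their spectrum. It also contains $1$.

Let $Q$ be given by Lemma 3 with $H_0=H_-$, $H_1=H_+$ and $R=10$. For small $a>0$, define

$$\sigma=w_2,\qquad\xi=\tau w_2-w_1,\qquad f(w)=Q(w)-a\,\omega(w)\langle\xi,h(|\sigma|)\sigma\rangle .$$

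Here $\omega$ is a smooth, radial, compactly supported cutoff equal to $1$ for $\|w\|\le10$. The function $h$ is that of Lemma 4, modified to vanish near $0$. For small $a$, the loss $f$ is smooth, rotation invariant, and satisfies Assumption 1.

*Step 2: the flow with a constant preconditioner.* Let the mask select $w_1$. Put $\rho=b^2/a^2$ and $\zeta=\xi/a$. We work in a fixed compact neighborhood, in the variables $(\sigma,\zeta)$, of the orbit in Lemma 4, on which $\sigma$ and $Y$ do not vanish. Error terms are measured in $C^1$. Differentiating $f$ gives

$$g_1=-a|\sigma|Y,\qquad g_2=b\sigma+O(a),\qquad\epsilon_1=-\tfrac ba(Y+O(a)).$$

For small $a$, the point $w+\epsilon$ is so far out that $y=H_+(w+\epsilon)$. Thus

$$y_1=-\tfrac ba(Y+O(a)),\qquad y_2=\tau y_1+b\sigma .$$

With $D=\operatorname{diag}(\tau^2,1)$, the flow $\dot w=-Dy$ becomes

$$\dot\sigma=\tfrac{\tau b}a(Y+O(a)),\qquad\dot\zeta=-\tfrac{\tau b}a\sigma .$$

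After rescaling time, this is a $C^1$-small perturbation of (3) that commutes with rotations. The hyperbolic sink persists and gives an asymptotically stable periodic orbit $\mathcal C$. The solution with the initial data of Lemma 4 converges to $\mathcal C$.

Along this solution, $-(a/b)y_1$ is $C^1$-close to the function $Y(t)$ of Lemma 4 on a long bounded interval of rescaled time. Afterwards it has modulus below $3/2$. So, after a small rotation, it retains property (ii). Fix such an $a$. We obtain a solution $\bar w$ and a number $G_0$ such that both real components of $y_1$ have modulus $G_0$ at time zero, and strictly smaller modulus at all later times and on $\mathcal C$.

*Step 3: dimension and mask.* Put $\delta=\tau^2G_0$ if $\chi>1$, and $\delta=2G_0$ if $\chi=1$. Embed $\mathbb C^2$ isometrically in $\mathbb R^d$ by

$$(w_1,w_2)\mapsto(w_1,\ N^{-1/2}w_2,\dots,N^{-1/2}w_2,\ 0,\dots,0),$$

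with $N$ copies of $w_2$. Add $\frac12\|w_\perp\|^2$ to $f$, where $w_\perp$ is the component orthogonal to this subspace. For large $N$, all real entries of $y$ except the first two are at most $\delta/2$ in modulus along $\bar w$.

Choose $d$ so that the first two coordinates, together with some of the trailing ones, form a mask $m$ of sparse ratio $s$. Extend $D$ by the identity. Then $\dot w_\perp=-w_\perp-\rho Mw_\perp/\|g\|$, and $w_\perp$ enters the other equations only through $\|w_\perp\|^2$. So $\mathcal C$ remains asymptotically stable.

Take the two training losses $f\pm\Lambda\langle m,w\rangle$, where $\Lambda>2\|\nabla f\|_\infty$ on a bounded neighborhood of the closure of the orbit $\bar w$. On that neighborhood the Fisher mask is $m$.

*Step 4: AMSGrad produces $D$.* Write $\eta'=\gamma/\delta$, and let $o(1)$ refer to the limit $\eta'\to0$, $w_0\to\bar w(0)$. Put $E_t=\max_{k\le t}\|w_k-\bar w(\eta'k)\|$, and consider times at which $E_t$ is small. If $\chi=1$, then $D_t=I=D$.

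If $\chi>1$, only the first two accumulators can leave $\delta^2$, and they are at most $(G_0+O(E_t))^2$. During the first $t_0=\lceil\eta'^{-1/2}\rceil$ steps, the iterate moves by $O(\sqrt{\eta'})$. From then on, both accumulators are therefore at least $(1-\beta_2^{t_0})(G_0-o(1))^2$.

In both cases, $\|D_t-D\|\le O(E_t)+o(1)$ for $t\ge t_0$. It follows that $E_{t+1}\le o(1)+O(\eta')\sum_{k\le t}E_k$ for $\eta't\le1$. Gronwall's inequality gives $E_t=o(1)$ on this interval.

*Step 5: trapping.* The set $\mathcal C\cup\{\bar w(t):t\ge1\}$ is compact. Choose a small neighborhood $\mathcal N$ of it on which the mask is $m$, the norm $\|g\|$ is bounded below, the first two entries of $|y|$ are below $G_0$, and the others are below $\delta$. While the iterates remain in $\mathcal N$, we have $D_t=D+o(1)$ uniformly in $t$.

By asymptotic stability, there is a tube $\mathcal T$ around $\mathcal C$ whose forward orbits lie in a compact subset of $\mathcal N$ and converge uniformly to $\mathcal C$. Choose $T$ so that the time-$T$ flow maps $\mathcal T\cup\{\bar w(1)\}$ into the tube of half the radius.

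On each window of $\lceil T/\eta'\rceil$ steps, Gronwall's inequality keeps the iterates within $o(1)$ of the flow started at the beginning of the window. So each window stays in $\mathcal N$ and ends in $\mathcal T$. By induction, $\|g_t\|$ is bounded below for all $t$, independently of $\gamma$. Finally, $\|y_t\|_\infty\le\max\{\delta,G_0+o(1)\}\le\chi\delta$. ∎

### A.3 Proof of Non-Convergence with Frequent Updates

**Lemma 5.** *Let $f$ be smooth, with Hessian spectra in a fixed compact subinterval of $(\mu,L)$. Let $S_1,\dots,S_d$ be smooth functions and $\mathcal R$ a compact set. There are $2d$ smooth losses with mean $f$, each satisfying Assumption 1, such that at every point of $\mathcal R$, $S_i\ge S_j+1$ implies $\hat F_i>\hat F_j$.*

*Proof.* Choose smooth compactly supported $h_j$ with $\partial_jh_j=S_j$ on $\mathcal R$. Take the losses $f\pm(\Lambda w_j+\lambda h_j)$, with $\lambda>0$ small enough for Assumption 1. As $\Lambda\to\infty$, we have $\hat F_j=(\Lambda^2+2\Lambda\lambda S_j)/d+O(1)$ uniformly on $\mathcal R$. ∎

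**Proof of Theorem 3.** The iterates will travel around a cycle of edges of a cube, with the mask selecting one edge at a time.

*Step 1: the loss.* Take $L+\mu=2$, $0<\tau<\min(\frac12,\sin\theta)$, and $N\ge e^{8/\tau^2}$. Let $K$ be the $N\times N$ matrix with zero diagonal and $K_{ji}=1/(\pi(i-j))$. It is skew-symmetric, and $\|K\|\le1$ by Hilbert's inequality. Put

$$H_0=\begin{pmatrix}I&\tau I\\\tau I&I\end{pmatrix},\qquad H_1=\begin{pmatrix}I&\tau K^\top\\\tau K&I\end{pmatrix},\qquad A=I+\tau^2K .$$

The spectra of $H_0,H_1$ lie in $[1-\tau,1+\tau]\subset(\mu,L)$, and $\|A^{-1}\|\le1$. For $w\in\mathbb R^{2N}$, write $w=H_1(\sigma,\xi)$ and $x=\sigma+\tau A^{-1}(I+K^\top)\xi$. The first block of $H_0w$ is then $Ax$.

Append coordinates $w_\perp$ so that $sd$ is an integer at least $2N$. Let $\mathcal R$ be the compact set where $\|x\|_\infty\le2$, $\|\xi\|\le2\sqrt N$ and $\|w_\perp\|\le1$. On it, $\|\sigma\|\le4\sqrt N$. Let $f=Q+\frac12\|w_\perp\|^2$, where $Q$ comes from Lemma 3 with an inner ball that contains the projection of $\mathcal R$ in its interior.

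We will take $\rho$ large and then $\delta$ larger than all gradients within distance $\rho$ of $\mathcal R$. So $D_t=I$ as long as the run stays in $\mathcal R$.

*Step 2: one move.* Extend the indices of $x$ and $Ax$ to $\mathbb Z$ by the rule $x_{j+N}=-x_j$. Define

$$B_j=\{x:\ |x_j|\le1.1,\ \ |x_i-1|\le0.1\text{ for }j-N<i<j\}.$$

For $1\le j\le N$ and $x\in B_j$,

$$(Ax)_j\le1.1-\frac{0.9\tau^2}{\pi}\sum_{1\le i\le N,\,i\ne j}\frac1{|i-j|}\le1.1-\frac{0.9\tau^2}\pi\log N\le-1 .$$

Since $B_{j+N}=-B_j$, the bound $(Ax)_j\le-1$ holds on $B_j$ for every $j$.

Call a step a *$j$-move* if it starts in $\mathcal R$ with $x\in B_j$, and the mask selects only coordinate $j$ (mod $N$) of the first block among the first $2N$ coordinates. Then $1\le\|g\|\le C$, with $C$ independent of $\rho$. For large $\rho$, the perturbed point lies in the outer region of $Q$. On $\mathbb R^{2N}$, the update is therefore $(\sigma,\xi)^+=(\sigma,\xi)-\eta(w+\epsilon)$.

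A $j$-move thus increases $x_j$ by an amount in $[\eta\rho/C,\eta\rho]$, apart from a drift of $O(\eta)$ in each entry of $x$, uniformly in $\rho$. Also $\xi^+=(1-\eta)\xi-\eta\tau K\sigma$ preserves the bound on $\xi$, and $w_\perp$ shrinks if $\eta(1+\rho)\le1$.

*Step 3: the mask.* Put $\nu=10^{-3}/N$ and $\ell_i=2x_i+x_{i+1}-1$. Call $i$ *admissible* if $\ell_{i-1}>-\nu$ and $\ell_i<\nu$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-\nu/2]$ and to $1$ on $[0,\infty)$. Apply Lemma 5 with the scores

$$S_j=\sum_{i\in\{j,j+N\}}\phi(\ell_{i-1})\phi(-\ell_i)\qquad(1\le j\le N),$$

with score $3$ on $(1-s)d-1$ of the appended coordinates, and with score $0$ elsewhere. Consider the region

$$P_j=\{x:\ x_j,-x_{j+1}\in[-0.1,1.1],\ \ |x_i-1|\le0.1\text{ for }j+1-N<i<j\}.$$

On $P_j$, we have $\ell_i\ge0.7$ for $j+2-N\le i\le j-1$, and $\ell_i\le-1.7$ for $j+1\le i\le j+N-1$. Moreover, $\ell_{j-N}>-\nu$ forces $-x_{j+1}>0.8-\nu$, and hence $\ell_{j+1-N}>1$. So only $j$ and $j+1$ can be admissible, modulo $2N$.

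Since $\ell_{j-1}>0>\ell_{j+1}$, some coordinate of the first block has score at least $1$. A mask computed in $P_j$ therefore consists of the coordinates of score $3$ and one coordinate of the first block with positive score. If $\eta T_m$ is small enough, each $\ell_i$ changes by at most $\nu/2$ over $T_m$ moves. The selected index then stays admissible until the next update.

*Step 4: the cycle.* Suppose that phase $j$ starts in $\mathcal R$ with

$$0\le x_j\le\nu,\qquad|x_{j-i}-1|\le\tfrac1{30}+i\nu\quad(1\le i<N).\tag{5}$$

In particular, $|x_{j+1}+1|\le\frac1{25}$. The phase ends when $x_{j+1}\ge0$ for the first time. We show by induction over its steps that $x\in P_j$ and that each step is a $j$-move or a $(j+1)$-move.

For large $\rho$, each such move increases $x_j+x_{j+1}$ by at least $\eta\rho/(2C)$. So there are $O(1/(\eta\rho))$ of them, with total drift $O(1/\rho)$. Fix $\rho$ so that this drift is at most $\nu$ per coordinate. Take $\eta$ small enough that one step changes each coordinate by at most $\nu$. Then $x_j\ge-\nu$ and $x_{j+1}\ge-1-\frac1{25}-\nu$ throughout the phase. Admissibility gives three further bounds:

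- Selecting $j$ requires $\ell_j<\nu$, so $x_j\le1+\frac1{50}+3\nu$ throughout.
- Until $j+1$ is first selected, $x_{j+1}\le-1+\frac1{25}+\nu$. That selection requires $\ell_j>-\nu$, so from then on $x_j\ge1-\frac1{50}-2\nu$.
- At any later selection of $j$, we have $x_{j+1}<1+\nu-2x_j\le-1+\frac1{25}+5\nu$.

Hence $x$ stays in $P_j$, the index $j$ is selected only in $B_j$, and $j+1$ only in $B_{j+1}$. This completes the induction. The phase ends after finitely many steps with $|x_j-1|\le\frac1{30}$, and (5) then holds for $j+1$.

The starting points in $\mathcal R$ that satisfy (5) for $j=1$ form a set with nonempty interior. From each of them the phases continue forever, so $\|g_t\|\ge1$ for all $t$. ∎
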